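# How Fast Can a Team Coordinate on an Optimal Nash Equilibrium?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Sandholm reduce optimal play in a team Markov game to coordination in *virtual games*, which pay 1 for optimal joint actions and 0 otherwise. Their agents need no common names for actions or for one another. We ask how many rounds such agents must lose before they coordinate. The worst case was known for two agents. We determine it for any number of agents, up to an additive constant. In games with $N$ individual actions in total, it lies between $\log_2N-3$ and $\log_2N+1$. The upper bound comes from a simple algorithm, *nearest-optimum play* (NOP). For $n$ agents with at most $n^{1-\varepsilon}$ actions each, the answer is $\log_2 n+O_\varepsilon(1)$. With unrestricted action sets it is $n+O(1)$: in some games, no algorithm can do appreciably better than to settle the agents one at a time.

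## 1 Introduction

A team that knows all of its optimal joint actions must still choose one. A lexicographic convention does this at once [1], but requires common names for agents and actions. Without such names, the agents have to build a convention out of their own play.

Wang and Sandholm's optimal adaptive learning (OAL) does so in every team Markov game [11]. It forms a virtual game at each state and runs biased adaptive play (BAP), a variant of Young's adaptive play [12]. The analysis follows a best-response path that corrects the $n$ agents one at a time. It establishes convergence but gives no useful rate. How many rounds does a virtual game really cost, and is the one-at-a-time path ever necessary?

Crawford and Haller formalized the absence of common names as a symmetry constraint on strategies [3]. The closest work to ours is by Kuusisto and Rönnholm, who solved the worst-case problem for two agents [8]. When the larger action set has size $w\notin\{3,5\}$, the hardest game costs $2-2/w$ failed rounds in expectation. For more agents, particular families have been studied, including matching games [7] and dispersion games [4]. Brafman and Tennenholtz treat general team games, but measure efficiency against the payoff table, which has $w^n$ entries [2]. We know of no earlier tight bound for general $n$-agent games.

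We present NOP (Section 3) and prove that its worst-case loss, as a function of the total number of actions, is within four rounds of the best possible (Section 4). It can replace BAP, whose loss can be exponential in $n$. We then determine the worst case as a function of $n$, both for small and for unrestricted action sets (Section 5).

## 2 The setting

### 2.1 Virtual games

There are $n\ge2$ agents with finite action sets $A_1,\dots,A_n$. We write $A=\prod_iA_i$ and $N=\sum_i|A_i|$. Logarithms are to base 2 unless marked otherwise.

**Definition 1** *A virtual game $G$ is given by a nonempty set $D\subseteq A$. The common payoff is 1 on $D$ and 0 elsewhere.*

A discounted team Markov game with finite state set $S$ has a virtual game at each state $s$, given by $D^*(s)=\arg\max_aQ^*(s,a)$, where $Q^*$ is the optimal Q-function. Any joint policy that selects from these sets is optimal. Every nonempty $D$ arises in this way.

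Except when discussing Markov games, we consider one known virtual game played in rounds $1,2,\dots$. Everyone observes each joint action. The *loss* $L$ is the total number of rounds whose joint action lies outside $D$.

### 2.2 Learning without common names

A *rule* assigns a distribution on $A_i$ to each game, history and agent $i$. Given the history, the agents randomize independently. By Kuhn's theorem, this also covers agents that remember private random choices.

An *isomorphism* from $G$ to $G'$ consists of a permutation $\rho$ of the agents and bijections $A_i\to A'_{\rho(i)}$ that together carry $D$ onto $D'$.

**Definition 2 (Symmetric rule [3, 8])** *A rule is symmetric if, for every isomorphism $g:G\to G'$, agent $i$ plays $b$ after history $h$ in $G$ with the same probability that agent $\rho(i)$ plays $g(b)$ after $g(h)$ in $G'$. We denote by $\ell(G)$ the infimum of $E[L]$ over symmetric rules.*

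A symmetric rule may be tailored to $G$ and may use unlimited memory and computation. Since the agents can repeat their first success, $\ell(G)+1$ is the optimal expected coordination time of [8].

## 3 Nearest-optimum play (NOP) algorithm

BAP begins with $m$ random plays. Afterwards each agent samples $k$ of the last $m$ plays and chooses a random best response to the sample. A bias toward $D$ can override this choice, but only if the sample contains a member of $D$. With uniform random choices, BAP is symmetric.

It can also be very slow. Suppose each agent has $w$ actions and $D=\{x\}$. Until some play comes within Hamming distance 1 of $x$, every action has estimated payoff 0, so all agents play uniformly. For all $m$ and $k$, therefore,

$$E[L]\ge \frac{w^n}{1+n(w-1)}-1 .$$

NOP instead uses every failed play to favor the optimal joint actions closest to it. For $C\subseteq A$, let $C[i]=\{x_i:x\in C\}$. Let $D(s)$ be the current nonempty estimate of $D^*(s)$.

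**Nearest-optimum play (for agent $i$)**

1. **Initialization.** For each state $s$, set the candidate set $C(s)\leftarrow D(s)$.
2. **Coordination.** At each visit to $s$:
   - (a) If $D(s)$ has changed, *reset* $C(s)\leftarrow D(s)$.
   - (b) Unless exploring, play a uniformly random action in $C(s)[i]$.
   - (c) Observe the joint action $a$. Keep only the members of $C(s)$ at minimum Hamming distance from $a$.
3. **Estimation.** If the game is unknown, update the sets $D(s)$ as in OAL.

In a known game there is no exploration and there are no resets. NOP is symmetric because Hamming distance does not depend on names. It is not a best-response dynamic, but it uses the same observations as BAP. It stores one flag per entry of the table that OAL already keeps, and a step takes $O(n|C(s)|)$ operations.

## 4 Proof of optimality of NOP

Section 4.1 bounds the loss of NOP in a known game. Section 4.2 gives the matching lower bound. Section 4.3 returns to Markov games.

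### 4.1 Coordinating in a known game

We show that a measure of each agent's indecision halves in expectation in every round, whatever the others do. The idea of fixing all other coordinates and examining one comes from the isolation lemma of Mulmuley, Vazirani and Vazirani [9].

**Lemma 1** *Fix a nonempty $C\subseteq A$, an agent $i$ and any actions $a_{-i}$ of the others. Let $a_i$ be uniform on $C[i]$, and let $C'$ consist of the members of $C$ nearest to $a$. Then*

$$E\sqrt{|C'[i]|-1}\le\tfrac12\sqrt{|C[i]|-1}.$$

**Proof.** For $b\in C[i]$, let $\delta(b)$ be the least Hamming distance between $a_{-i}$ and $x_{-i}$ over all $x\in C$ with $x_i=b$. Let $\delta_0$ be the minimum of $\delta$, and let $M$ be its set of minimizers. Neither depends on $a_i$. The set $C'[i]$ consists of the minimizers of $\delta(b)+\mathbf 1[b\ne a_i]$.

If $a_i\in M$, the only minimizer is $a_i$. If $a_i\notin M$, members of $M$ have value $\delta_0+1$, whereas actions outside $M\cup\{a_i\}$ have value at least $\delta_0+2$. In that case $C'[i]\subseteq M\cup\{a_i\}$. Writing $r=|C[i]|$ and $\mu=|M|$, we get

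$$E\sqrt{|C'[i]|-1}\le(1-\mu/r)\sqrt\mu .$$

The right side is 0 for $r=1$ and at most $1/2$ for $r=2$. For $r\ge3$, its maximum over real $\mu\in[0,r]$ is $\sqrt{4r/27}\le\frac12\sqrt{r-1}$. □

We will also use the following fact. If $B\ge1$ and $\Pr\{L>t\}\le B2^{-t}$ for all integers $t\ge0$, then

$$E[L]\le\sum_{t\ge0}\min(1,B2^{-t})\le\log B+2. \tag{1}$$

Indeed, with $\theta=\lceil\log B\rceil-\log B$, the sum equals $\log B+\theta+2^{1-\theta}$, and $\theta+2^{1-\theta}\le2$ on $[0,1]$.

**Theorem 2** *In every virtual game, NOP satisfies*

$$\Pr\{L>t\}\le2^{-t}\sum_i\sqrt{|A_i|-1}\qquad(t=0,1,\dots).$$

*In particular, $E[L]\le\log N+1$.*

**Proof.** Let $C_t$ be the candidate set after $t$ rounds, and put $\Phi_t=\sum_i\sqrt{|C_t[i]|-1}$. Apply Lemma 1 to each agent, conditioning on the history and on the other agents' current actions. This gives $E[\Phi_t]\le2^{-t}\Phi_0$.

If $C_t$ is a singleton, its member is played in all later rounds, so $L\le t$. Otherwise $\Phi_t\ge1$. Markov's inequality gives the first claim. Since $\sqrt{r-1}\le r/2$, the second follows from (1) with $B=N/2$. □

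### 4.2 Necessity of logarithmic loss

The lower bound runs many copies of Crawford and Haller's two-action example [3] at once.

**Lemma 3** *Let $2p$ agents have actions $\{0,1\}$, and let $D$ require agents $2j-1$ and $2j$ to match for every $j$. Then $\ell(G)\ge\log(p+1)-1$.*

**Proof.** Suppose pair $j$ has mismatched in every round so far. Exchange its two agents and flip both of their action labels. This sends the pair's play $(x,y)$ to $(1-y,1-x)$, so it preserves $D$ and fixes the entire history.

By symmetry, if the first agent now plays 1 with probability $u$, the second plays 0 with probability $u$. They mismatch again with probability $u^2+(1-u)^2\ge1/2$.

Given the history, the pairs act independently. We can therefore couple the play with independent fair coins so that a pair mismatches for as long as all its coins have shown heads. Thus $\Pr\{L\ge t\}\ge1-(1-2^{-t})^p$ for $t\ge1$, and

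$$E[L]\ge\int_0^\infty\bigl(1-(1-2^{-t})^p\bigr)\,dt-1=\frac1{\ln2}\sum_{j=1}^p\frac1j-1\ge\log(p+1)-1.\quad\square$$

### 4.3 Coordinating in a team Markov game

OAL agents observe the same payoffs and transitions, so they share their estimates $D(s)$. Wang and Sandholm show that, under infinite exploration and with a suitably decreasing tolerance, these estimates eventually equal $D^*(s)$ with probability one [11, Lemma 6]. We need only this property of the estimates.

**Theorem 4** *Consider NOP in a team Markov game.*

1. *If the game is known, the expected number of steps with a suboptimal joint action, over the infinite horizon, is at most $|S|(\log N+1)$.*
2. *Suppose the agents share their estimates and explore independently, each with probability at most $1/2$. Suppose that, almost surely, every state is visited infinitely often and its estimate eventually equals $D^*(s)$. Then almost surely there is a single optimal joint policy that, from some time on, every agent follows whenever it is not exploring.*

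**Proof.** Fix $s$. Let $\Phi_t$ be the potential of $C(s)$ after the $t$-th visit, or 0 if there is no such visit. The proof of Theorem 2 applies unchanged. Summing over states gives the first claim.

Exploration cannot enlarge a candidate set, and Lemma 1 permits arbitrary actions by the other agents. Between resets, each visit therefore multiplies the expected potential by at most $3/4$. After initialization or any given reset, the probability of $t$ visits with neither a new reset nor a singleton candidate set is at most $(3/4)^tN/2$.

There are countably many resets, so almost surely none is followed by infinitely many such visits. After the last reset, $C(s)$ thus becomes a fixed singleton in $D^*(s)$. □

## 5 Impact of the number of agents

We now fix $n$ and vary the size of the action sets. Call a partial joint action *feasible* if it extends to a member of $D$. In Sections 5.1 and 5.2 we discard agents with only one action, which can only lower $n$.

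### 5.1 Small action sets

With $w$ actions per agent, Theorem 2 gives $\log n+\frac12\log w+O(1)$. The next lemma removes the middle term when $w\le n^{1-\varepsilon}$. It combines greedy extension of a partial solution, as in parallel search [5], with the isolation of linear forms [6, 9].

**Lemma 5** *For every integer $K\ge4$, we have $\ell(G)\le K+b+4$, where*

$$b=\max\{\lceil\log(Kn)\rceil,\ \lceil2\log_Kn\rceil+\lceil\log_4N\rceil\}.$$

**Proof.** In the first $K$ rounds, agent $i$ plays $\kappa_i=\min(|A_i|,K)$ distinct actions in uniformly random order, repeating the last if necessary. This publicly numbers those actions $1,\dots,\kappa_i$. We count time from the end of these rounds. Until instructed otherwise, each agent plays uniformly among its numbered actions, and so transmits a random string. Call an agent *large* if $|A_i|>K$, and *small* otherwise.

*Large agents.* Once their strings are pairwise distinct, the strings order them lexicographically. This takes more than $u$ rounds with probability at most $n^2K^{-u}$.

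In each later round, every uncommitted large agent plays a uniformly random action among those feasible together with the existing commitments. These proposals are examined in order. Each one that is feasible with all commitments made so far becomes a commitment.

Suppose an agent has $r$ feasible actions at the start of a round and $r'$ when its turn comes. The latter set does not depend on its own proposal. Given that set, the agent remains uncommitted with probability $1-r'/r$, and then has at most $r'$ feasible actions. Since $(1-r'/r)r'\le r/4$, the total number of feasible actions of uncommitted large agents falls by a factor of at least 4 in expectation. Commitment therefore takes more than $v$ rounds with probability at most $N4^{-v}$.

*Small agents.* Let $C\subseteq D$ be the set consistent with the final commitments. It is independent of the small agents' strings, which we regard as drawn in advance. At time $t$, read the string of small agent $i$ as an integer $W_i$, uniform on $\kappa_i^t\ge2^t$ values. Give $x\in C$ the cost

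$$\sum_{i\text{ small}}W_i\cdot(\text{number of }x_i).$$

As soon as the commitments are complete and the cheapest member of $C$ is unique, all agents play it forever. The resulting rule is symmetric.

With the other weights fixed, the least cost is a minimum of at most $K$ lines in $W_i$ with distinct slopes. Two cheapest members can differ at $i$ only if $W_i$ is one of its fewer than $K$ breakpoints. Uniqueness at time $t$ thus fails with probability at most $Kn2^{-t}$.

For $j\ge0$, take $t=b+j$, $u=\lceil2\log_Kn\rceil+\lfloor j/2\rfloor$ and $v=\lceil\log_4N\rceil+\lceil j/2\rceil$. Then $u+v\le t$, and the three estimates give $\Pr\{L>K+b+j\}\le4\cdot2^{-j}$. Now apply (1) with $B=2^{K+b+2}$. □

### 5.2 Arbitrary action sets

Agents with a common order can commit one per round and lose at most $n-1$ rounds. Creating the order along the way costs only a constant more.

**Lemma 6** *Every $n$-agent virtual game has $\ell(G)\le n+30$.*

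**Proof.** In round 1 everyone plays uniformly. Afterwards an agent transmits 0 by repeating its first action, and 1 by playing a uniformly random other action. Agent $i$ privately draws a positive integer $J_i$ with $\Pr\{J_i\le j\}=\min(1,8j/n)$. Its string consists of $J_i-1$ zeros, a one, and then fair bits.

An agent is *singled out* once its transmitted prefix differs from the corresponding prefix of every other agent. It then joins a queue, with simultaneous arrivals ordered by prefix. In each round with a nonempty queue, the head leaves and commits permanently to a uniformly random action that is feasible with the earlier commitments. Committed agents stop transmitting, but their prefixes already differ from all others. The queue is therefore determined by the public history, and the rule is symmetric.

Call a round *idle* if the queue is empty and some agent is uncommitted. Play is optimal from the round of the last commitment on. Hence $L$ is at most $n-1$ plus the number of idle rounds. If round $t$ is idle, fewer than $\min(n,t)$ agents have been singled out.

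Let $t\in\{2j+2,2j+3\}$ with $j\ge2$, so that at least $2j$ transmission rounds have passed. Consider the agents with $J_i\le j$. If $8j\ge n$, these are all the agents. Otherwise, by the Chernoff bound, there are more than $4j\ge t$ of them except with probability $e^{-j}$. They differ from all other agents within the first $j$ bits. The expected number of pairs among them that share their first $2j$ bits is at most $32j^22^{-j}$.

Round $t$ is thus idle with probability at most $e^{-j}+32j^22^{-j}$. The expected number of idle rounds is at most

$$27+2\sum_{j\ge13}\bigl(e^{-j}+32j^22^{-j}\bigr)<31.\quad\square$$

### 5.3 Necessity of linear loss

A lower bound has to allow for agents that deliberately play losing actions in order to give names to useful ones. We build a game from Reed–Solomon codes in which a symmetry that obstructs coordination survives all such attempts.

Let $F$ be a field of size $q\ge n$, fix distinct $\alpha_1,\dots,\alpha_n\in F$, and let $d$ be a positive integer.

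**Definition 3** *In the game $R(n,q,d)$, an action of agent $i$ is a tuple $(\alpha_i;x_0,\dots,x_{n-2})$ with each layer $x_j\in F^d$. A joint action lies in $D$ if, for every $j$, there is a vector polynomial $P_j\in F[z]^d$ of degree at most $j$ such that each agent $i$ has $x_j=P_j(\alpha_i)$.*

We maintain a polynomial that vanishes on every action played but cannot vanish on all the actions of a member of $D$. This adapts the interpolation method of Reed–Solomon decoding [10].

Write a general action as $(z;x)$, and let $x_{l,c}$ be coordinate $c$ of layer $l$. For $0\le j\le n-2$, let $V_j$ be the span of the monomials $z^e$ with $e\le j$ and $z^ex_{l,c}$ with $e+l\le j$. Put $V_{-1}=\{0\}$, and note that $zV_{j-1}\subseteq V_j$. For $0\le j\le n-1$, a *certificate of degree $j$* is a polynomial $f\in z^j+V_{j-1}$.

**Lemma 7** *Let $f$ be a certificate of degree $j$ that vanishes on every individual action played so far.*

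1. *No joint action played so far lies in $D$.*
2. *If $j\le n-2$ and $u\in F^d$, the map $g_u$ that replaces $x_j$ by $x_j+f(z;x)u$ is an automorphism of the game. It fixes every agent and the history.*

**Proof.** For any member of $D$, substituting $x_l=P_l(z)$ turns $f$ into a monic polynomial of degree $j<n$. This cannot vanish at all the $\alpha_i$, which proves the first claim.

Since $f$ does not involve $x_j$, the map $g_u$ has inverse $g_{-u}$. It replaces $P_j(z)$ by $P_j(z)+f(z;P(z))u$, which again has degree at most $j$, so it preserves $D$. It fixes every action on which $f$ vanishes. □

Next we measure how much of each layer the agents have used up. For a set $Y$ of individual actions, define

$$\Lambda_j(Y)=\{\lambda\in F^d:\ \lambda\cdot x_j\text{ agrees on }Y\text{ with a member of }V_{j-1}\}.$$

Call layer $j$ *spoiled* if $\dim\Lambda_j(Y)<d/2$.

**Lemma 8** *A spoiled layer stays spoiled as $Y$ grows, and at most $2|Y|/d$ layers are spoiled.*

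**Proof.** Enlarging $Y$ can only shrink $\Lambda_j(Y)$. Let $V_j|_Y$ be the space of restrictions to $Y$ of members of $V_j$. Then $\Lambda_j(Y)$ is the kernel of the linear map $\lambda\mapsto\lambda\cdot x_j$ from $F^d$ to $V_j|_Y/V_{j-1}|_Y$. The codimensions of the spaces $\Lambda_j(Y)$ therefore sum to at most $\dim V_{n-2}|_Y\le|Y|$. Each spoiled layer contributes more than $d/2$. □

The main step shows that one unspoiled layer absorbs a whole round of play.

**Lemma 9** *Fix a symmetric rule and a history, and let $Y$ be the set of individual actions played. Suppose that a certificate $f$ of degree $j\le n-2$ vanishes on $Y$ and that layer $j$ is not spoiled. Then, with probability at least $1-nq^{\,n-1-d/2}$, some certificate of degree $j+1$ vanishes on $Y$ and on all actions of the next round.*

**Proof.** Choose a basis $\lambda_1,\dots,\lambda_r$ of $\Lambda_j(Y)$, where $r\ge d/2$. Choose $v_c\in V_{j-1}$ so that $\psi_c=\lambda_c\cdot x_j-v_c$ vanishes on $Y$, and put $\psi=(\psi_1,\dots,\psi_r)$. For every individual action $b$,

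$$f(g_ub)=f(b),\qquad\psi(g_ub)=\psi(b)+f(b)\,(\lambda_1\cdot u,\dots,\lambda_r\cdot u). \tag{2}$$

Let $a_i$ be agent $i$'s next action. By Lemma 7 and symmetry, its law is invariant under every $g_u$. For uniform $u$, the vector $(\lambda_c\cdot u)_c$ is uniform on $F^r$. By (2), $\psi(a_i)$ is therefore uniform on $F^r$ conditional on $f(a_i)\ne0$.

Condition on $I=\{i:f(a_i)\ne0\}$ and on the actions of the agents outside $I$. The vectors $\psi(a_i)$ for $i\in I$ are independent and uniform. Each lies in the span of the other $n-1$ agents' vectors with probability at most $q^{n-1-r}$.

Suppose none does. For each $i\in I$, there is then a linear functional equal to 1 on $\psi(a_i)$ and 0 on all the other agents' vectors. A combination $\theta$ of these functionals satisfies

$$\theta(\psi(a_i))=\alpha_if(a_i)\quad\text{for every }i,$$

because the right side is zero outside $I$. The polynomial $zf-\theta(\psi)$ belongs to $z^{j+1}+V_j$. It vanishes on $Y$ and on every $a_i$. □

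**Theorem 10** *Let $T$ be a positive integer with $(T-1)(1+2n/d)<n-1$. Under every symmetric rule, the first $T$ rounds of $R(n,q,d)$ all fail with probability at least $1-Tnq^{\,n-1-d/2}$.*

**Proof.** Start with the certificate $f=1$. Before each round, skip spoiled layers: while the layer indexed by the degree of $f$ is spoiled, replace $f$ by $zf$. Then apply Lemma 9.

We check that the layers do not run out. Before round $t\le T$, the degree equals $t-1$ plus the number of layers skipped. All skipped layers are still spoiled, and $|Y|\le n(t-1)$. By Lemma 8, the degree is at every stage at most $(t-1)(1+2n/d)<n-1$. So the skipping stops at an unspoiled layer $j\le n-2$.

By a union bound, all $T$ applications of Lemma 9 succeed with the stated probability. Lemma 7 then shows that all $T$ rounds failed. □

The proof uses only automorphisms that fix every agent. The bound therefore holds even when the agents have common names and a designated leader.

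### 5.4 Main theorem: the worst-case cost of coordination

**Theorem 11** *The supremum of $\ell(G)$ satisfies the following bounds.*

1. *Over games with at most $N\ge4$ individual actions in total, it lies between $\log N-3$ and $\log N+1$.*
2. *Over $n$-agent games with at most $w$ actions per agent, where $2\le w\le n^{1-\varepsilon}$ and $\varepsilon>0$, it lies between $\log n-2$ and $\log n+O_\varepsilon(1)$.*
3. *Over all $n$-agent games, it lies between $n-1$ and $n+30$. It is at least $(n-1)/2$ already for games with at most $(2n)^{4n^2}$ actions per agent.*

**Proof.** The first claim follows from Theorem 2 and Lemma 3 with $p=\lfloor N/4\rfloor$.

For the second, use Lemma 3 with $p=\lfloor n/2\rfloor$, adding an agent with one action if $n$ is odd. For the upper bound, take $K=\lceil2^{4/\varepsilon}\rceil$ in Lemma 5. Since $N\le n^{2-\varepsilon}$, we have $2\log_Kn+\log_4N\le\log n$.

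The upper bound in the third claim is Lemma 6. For the lower bound, take $d=2n^2$ and $T=n-1$ in Theorem 10, and let $q\to\infty$.

Finally, take $d=4n$, $T=\lceil2(n-1)/3\rceil$, and $q$ a power of two in $[n,2n)$. Each agent has $q^{4n(n-1)}\le(2n)^{4n^2}$ actions. The exceptional probability in Theorem 10 is at most $(n-1)/n^n\le1/4$. Hence $\ell(G)\ge3T/4\ge(n-1)/2$. □

## 6 Conclusions and future research

A team without common names can coordinate in any virtual game while losing at most $\log N+1$ rounds in expectation. It only has to keep the optimal joint actions nearest to each play. No symmetric rule improves this worst-case guarantee by more than four rounds. Settling the agents one at a time, as in the analysis of OAL, is far slower than necessary for moderate action sets. For unrestricted action sets it is optimal up to an additive constant.

We have not determined the exact transition between these two regimes. For $n$ agents with at most $w$ actions each and $w$ large, our results place the worst-case loss between

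$$\Omega\Bigl(\log n+\min\Bigl\{n,\sqrt{\log w/\log\log w}\Bigr\}\Bigr)\quad\text{and}\quad O\bigl(\min\{n,\log(nw)\}\bigr).$$

Here the lower bound pads the game of Section 5.3 with agents that have one action. The two bounds agree up to constant factors when $w$ is polynomial in $n$ and when $w\ge(2n)^{4n^2}$. Another open question is whether logarithmic loss is possible when agents recall only a constant number of recent plays.
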